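# Optimal Robustness of Lipschitz Bandits to Unknown Strong and Weak Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a corrupted Lipschitz bandit, an agent maximizes a Lipschitz reward function while an adversary alters its observations. For an unknown budget $C$ and an unknown zooming dimension $z$, Kang, Hsieh and Lee obtained regret $\tilde O((C^{\frac1{z+2}}+1)T^{\frac{z+1}{z+2}})$ against a weak adversary, which does not see the current action. They left the optimal rates open, in particular against a strong adversary, which does see it. We determine the attainable regret, up to logarithmic factors, when both adversaries act together with unknown budgets $C_w$ and $C_s$. For $C_s\lesssim\sqrt T$, one algorithm achieves

$$\tilde O\Big(T^{\frac{z+1}{z+2}}+C_w+T\big(C_s/T^{\frac{z+1}{z+2}}\big)^{1/z}\Big).$$

Neither the last term nor the range of $C_s$ can be improved without raising the uncorrupted regret. We also find the whole trade-off between uncorrupted regret and robustness. Finally, we show that on every doubling space our family of algorithms essentially matches any other algorithm, at all budgets simultaneously.

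## 1 Introduction

The Lipschitz bandit [2, 10] models sequential decisions over a metric space in which nearby arms have similar rewards. With stochastic feedback, the optimal regret is $\tilde\Theta(T^{\frac{z+1}{z+2}})$. The zooming dimension $z$ is unknown to the agent and may be far below the covering dimension $d$. Kang, Hsieh and Lee [9] introduced the version with corrupted feedback. When the budget is unknown, their RMEL algorithm adapts to $z$, but its guarantee covers only the weak adversary. Their bounds for the strong adversary depend on $d$, and they list the gaps to their lower bounds as open.

Against a strong adversary with unknown budget, no single rate is best. An algorithm with low uncorrupted regret rarely visits regions that look bad, so the adversary can cheaply hide an optimum there. An unknown $z$ adds a second difficulty, because a hard instance can be disguised as an easy one. We therefore ask which regret bounds one algorithm can satisfy for all dimensions and budgets at once.

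**Table 1.** Regret with unknown budgets, up to logarithmic factors.

| Algorithm | Regret bound | $\beta$ | Format | Adversary |
|---|---|---|---|---|
| RMEL [9] | $(C^{\frac1{z+2}}+1)T^\beta$ | $\frac{z+1}{z+2}$ | High prob. | Weak |
| CORRAL [9] | $T^\beta+T(C/T^\beta)^{\frac1{d+1}}$ | $\frac{d+1}{d+2}$ | Expected | Strong |
| EXP3.P [9] | $T^\beta+T(C/T^\beta)^{\frac1{d+2}}$ | $\frac{d+2}{d+3}$ | Expected | Strong |
| Corollary 5.2 ($C_s\lesssim\sqrt T$) | $T^\beta+C_w+T(C_s/T^\beta)^{\frac1z}$ | $\frac{z+1}{z+2}$ | High prob. | Both |
| Theorem 5.1 (all $C_s$) | $T^\beta+C_w+T(C_s/T^\beta)^{\frac1z}$ | any preset value $\ge\frac{z+1}{z+2}$ | High prob. | Both |

We make three contributions.

1. We give an algorithm, Restarted Elimination with Shared Tolerance (REST), that satisfies the RMEL bound against the *strong* adversary whenever $C\lesssim\sqrt T$. Its exponent is strictly smaller for $C=T^c$ with $0<c<1/2$. For $1/2<c<1$, no algorithm ignorant of $z$ and $C$ can satisfy that bound. The same algorithm pays only $O(C_w\log T)$ for any amount of weak corruption.
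2. For every prescribed profile of uncorrupted regret, we bound the corrupted regret and prove a matching lower bound.
3. On every doubling space, and for arbitrary bounds on the zooming numbers, we show that a member of the REST family matches any given algorithm.

## 2 Related Work

**Lipschitz Bandit.** Adaptive discretization was developed in [2, 10], and extended to adversarial rewards in [14]. Our inner loop is scale-by-scale elimination, as in Feng, Huang and Wang [4]. Locatelli and Carpentier [12] and Hadiji [6] describe adaptation to unknown smoothness through a frontier of rates, and we take the same view of unknown corruption. Zuo [16] studies corrupted Lipschitz contextual search, which has a different feedback model.

**Bandits under Weak Corruptions.** This model is due to Lykouris, Mirrokni and Paes Leme [13]. Gupta, Koren and Talwar [5] dilute the corruption by sampling at random in geometrically growing epochs. Hu and Chen [8] fix the epoch lengths and give the spare rounds to the apparent best arm. We use both devices to obtain the term in $C_w$.

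**Bandits under Strong Corruptions.** Linear bandits are treated in [1, 3, 7, 11], and finitely many arms in [15]. For an unknown budget, Bogunovic et al. [1] let the tolerated corruption decrease across phases. They observe that losing the best arm in a late phase does limited harm, and we rely on this observation. Our tolerance is instead chosen from the observed size of the surviving region, which is what allows adaptation to $z$.

A budget comparable to the uncorrupted regret is known to force linear regret [1, 7, 9]. Our lower bounds run this hiding attack at every scale and dimension, on many-peak instances in the style of [10, 12]. To our knowledge, [9] has the best published bounds for Lipschitz bandits with an unknown strong budget.

## 3 Preliminaries

Let $(\mathcal X,D)$ be a compact metric space of diameter at most $1$, with closed balls $\mathcal B(x,r)$. The mean reward $\mu:\mathcal X\to\mathbb R$ is $1$-Lipschitz. Fix a maximizer $x_*$ and put $\Delta(x)=\mu(x_*)-\mu(x)\in[0,1]$. The horizon $T\ge2$ is known. Round $t$ has four steps.

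1. Noise $\eta_t(x)$ is drawn for every arm. Given the past, $\mathbb E e^{\theta\eta_t(x)}\le e^{\theta^2/2}$ for all $x$ and all real $\theta$.
2. Knowing $\mu$, the past and $\eta_t$, the adversary picks a weak corruption $w_t:\mathcal X\to[-1,1]$.
3. The agent picks $x_t$ from its past observations, possibly using fresh independent randomness.
4. The adversary sees $x_t$ and picks a strong corruption $c_t\in\mathbb R$. The agent observes $y_t=\mu(x_t)+\eta_t(x_t)+w_t(x_t)+c_t$.

The budgets satisfy $\sum_t\|w_t\|_\infty\le C_w$ and $\sum_t|c_t|\le C_s$. Setting $C_s=0$ or $C_w=0$ gives the two models of [9]. The regret is $\mathrm{Regret}_T=\sum_{t\le T}\Delta(x_t)$.

As in [9], the zooming number $N_\mu(r)$ is the least number of balls of radius $r/16$ that cover $\{\Delta\le r\}$. For a nonincreasing $\phi:(0,1]\to[1,\infty)$, let $\mathcal F(\phi)$ be the class of $1$-Lipschitz functions with $N_\mu\le\phi$. Write $\mathcal F(z,\alpha)$ when $\phi(r)=\alpha r^{-z}$, with $z\ge0$ and $\alpha\ge1$. An instance with zooming dimension $z$ and multiplier $\alpha$ belongs to this class.

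For an algorithm $\mathcal A$, let $\mathfrak R_{\mathcal A}(\mathcal F,C_w,C_s)$ be the supremum of its expected regret over $\mu\in\mathcal F$ and adversaries with these budgets, under independent standard Gaussian noise. Throughout,

$$M=\lceil\log_2T\rceil,\qquad L=\ln(15T/\delta),\qquad r_m=2^{-m},\qquad \sup\emptyset=0,$$

where $\delta\in(0,1)$. In theorem statements, $O(\cdot)$ hides only absolute constants. The notation $\tilde O(\cdot)$ also hides logarithms and the dependence on $\alpha$ and $z$.

## 4 Warm-up: Robust Lipschitz Bandit with a Given Tolerance Rule

We first analyze an algorithm that takes as input a rule saying how much strong corruption to tolerate. Section 5 chooses the rule.

For every $m\ge0$ and nonempty $Y\subseteq\mathcal X$, fix a maximal set $V_m(Y)\subseteq Y$ whose points are more than $r_m/8$ apart. This set is finite, and every point of $Y$ is within $r_m/8$ of it.

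A *chain* is a sequence of nonempty sets $\mathcal X=X_0\supseteq\dots\supseteq X_m$. Its *scale* is $r=r_m$ and its *size* is $k=|V_m(X_m)|$. A *tolerance rule* assigns a number $b\ge0$ to every chain of size at least $2$.

**Algorithm 1 (REST).** *Input:* $(\mathcal X,D)$, $T$, $\delta$ and a tolerance rule $b$.

Start with an arbitrary incumbent arm $\bar x$. Run the following for stages $i=0,1,2,\dots$ until round $T$.

1. Set $h_i=2^i$ and $X_0=\mathcal X$.
2. For levels $m=0,\dots,M-1$:
   - **Discretization.** Set $r=r_m$, $V=V_m(X_m)$ and $k=|V|$. If $k=1$, set $X_{m+1}=X_m$ and go to the next level.
   - **Sample size.** Set $n=2^{16}L/r^2+2^8\,b(X_0,\dots,X_m)/r$. If $kn>h_i$, go to step 3.
   - **Sampling.** Play a *batch* of $h_i$ rounds. In each round independently, *probe* each $v\in V$ with probability $n/h_i$ (at most one arm per round), and play $\bar x$ with the remaining probability. Let $f(v)$ be the average observation over the probes of $v$ in this batch, or $0$ if there are none.
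   - **Removal.** Let $X_{m+1}$ be the part of $X_m$ covered by the balls $\mathcal B(v,r/8)$ with $v\in V$ and $f(v)\ge\max_Vf-3r/16$.
3. Play $\bar x$ until the stage has lasted $Mh_i$ rounds. Then replace $\bar x$ by any point of the last region $X_m$ constructed.

Each batch is spread over $h_i$ rounds, so weak corruption that biases it by $r$ costs about $rh_i$. Each net point is probed often enough to absorb $b$ units of strong corruption. This protection costs regret of order $kb$, so a fixed regret allowance has to be shared among the $k$ points.

Call a chain *faithful* to $\mu$ if $x_*\in X_l\subseteq\{\Delta\le r_l\}$ for all $l\le m$. A ball of radius $r_l/16$ contains at most one point of $V_l(X_l)$. Every faithful chain therefore satisfies

$$|V_l(X_l)|\le N_\mu(r_l)\qquad(l\le m).\tag{1}$$

**Theorem 4.1.** *With suprema over faithful chains of size $k\ge2$, let*

$$\Lambda=\sup\,\min\{rT,\ kL/r+kb\},\qquad \rho=\sup\{r:\ b<C_s\}.$$

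*With probability at least $1-\delta$, REST satisfies*

$$\mathrm{Regret}_T=O\big(M^2(1+\Lambda)+MC_w+T\rho\big).$$

*Proof sketch.* In each stage, the chain stays faithful until the first level that is too expensive or too corrupted. Everything that survives to this level is already near-optimal at its scale. This bounds the cost of all later probes and of the next incumbent, whatever the adversary does. So only the values of $b$ on faithful chains enter the bound. Appendix A.1 has the full proof.

For $\mu\in\mathcal F(z,\alpha)$, inequality (1) gives $k\le\alpha r^{-z}$. Bounding a minimum by a weighted geometric mean yields

$$\min\{rT,kL/r\}\le(\alpha L)^{\frac1{z+2}}T^{\frac{z+1}{z+2}}.\tag{2}$$

In the same way, $\min\{rT,kC_s\}\le(\alpha C_s)^{\frac1{z+1}}T^{\frac z{z+1}}$. If $C_s$ is known, the rule $b\equiv C_s$ has $\rho=0$ and recovers Theorem 4.1 of [9] up to logarithms.

## 5 Robust Lipschitz Bandit with Unknown Budgets and Dimension

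### 5.1 Algorithm for Both Adversaries

A *profile* is a nondecreasing function $R:[0,\infty)\to(0,\infty)$, which may depend on $T$. The value $R(u)$ is the uncorrupted regret we accept in dimension $u$. Define

$$b_R=\inf_{u\ge0}R(u)\max\{r^u,1/k\},$$

$$\Psi_R(z,C)=\sup\{r\in(0,1]:\ R(u)r^u<C\text{ for some }u\in[0,z]\}.$$

The rule $b_R$ uses none of $z,\alpha,C_w,C_s$. To interpret $\Psi_R$, suppose regret $R(u)$ is divided among $r^{-u}$ regions of gap $r$. Hiding an optimum in the least explored region then costs about $R(u)r^u$.

**Theorem 5.1.** *Fix a profile $R$. For every $z\ge0$, $\alpha\ge1$, $\mu\in\mathcal F(z,\alpha)$ and all budgets, with probability at least $1-\delta$, REST with rule $b_R$ satisfies*

$$\mathrm{Regret}_T=O\Big(M^2\big[(\alpha L)^{\frac1{z+2}}T^{\frac{z+1}{z+2}}+\alpha R(z)\big]+MC_w+T\,\Psi_R(z,\alpha C_s)\Big).$$

The main case is the minimax profile $R_*(u)=T^{\frac{u+1}{u+2}}$.

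**Corollary 5.2.** *Let $\mu\in\mathcal F(z,\alpha)$ and $C_s\le\sqrt T/\alpha$, and let $C_w$ be arbitrary. With probability at least $1-\delta$, REST with rule $b_{R_*}$ satisfies*

$$\mathrm{Regret}_T=\tilde O\Big(T^{\frac{z+1}{z+2}}+C_w+T\big(C_s/T^{\frac{z+1}{z+2}}\big)^{1/z}\Big).$$

*The last term is absent when $z=0$.*

Both statements are proved in Appendix A.2. For $z>0$, the last term equals

$$C_s^{\frac1{z+2}}T^{\frac{z+1}{z+2}}\cdot\big(C_s^2/T\big)^{\frac1{z(z+2)}}.$$

This is the corruption term of RMEL times a factor at most $1$, and it holds against the stronger adversary. Strong corruption does not change the rate until $C_s\approx T^{\frac1{z+2}}$, which is the same threshold as with a known budget.

For example, take $z=d=1$ and $C=T^{1/3}$. The bounds of [9] are $T^{7/9}$ for the weak adversary and $T^{5/6}$ for the strong one. Corollary 5.2 gives $T^{2/3}$ for both.

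A constant profile $R\equiv T^\beta$ has $\Psi_R(z,C)=\min\{1,(C/T^\beta)^{1/z}\}$ for $z>0$, and $\Psi_R(0,C)=\mathbf 1\{C>T^\beta\}$. This gives the last row of Table 1. At the values of $\beta$ used by CORRAL and EXP3.P, it improves their exponents $\frac1{d+1}$ and $\frac1{d+2}$ to $\frac1z$. It therefore also improves the BoB bound of [9], which is larger than the EXP3.P bound.

The next result shows that every term of Theorem 5.1 is necessary. Its proof is in Appendix A.3.

**Theorem 5.3.** *Let $\mathcal X=[0,1]^d$ with the $\ell_\infty$ metric, and let $\alpha\ge81^d$. For any algorithm $\mathcal A$, put $R_{\mathcal A}(u)=\mathfrak R_{\mathcal A}(\mathcal F(u,\alpha),0,0)$. For all $z\in[0,d]$, $C_w\in[0,T]$ and $C_s\ge0$,*

$$\mathfrak R_{\mathcal A}(\mathcal F(z,\alpha),C_w,C_s)\ge\frac1{32}\max\Big\{T^{\frac{z+1}{z+2}},\ R_{\mathcal A}(z),\ C_w,\ T\,\Psi_{R_{\mathcal A}}(z,C_s/4)\Big\}.$$

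Theorem 5.1 with $R=4\alpha R_{\mathcal A}$ and $\delta=1/T$ matches this bound for all $(z,C_w,C_s)$ at once, up to logarithms and powers of $\alpha$. The two theorems thus characterize the attainable rates.

In particular, suppose $z>0$ and $R_{\mathcal A}(u)\le\Gamma R_*(u)$ for $u\in\{0,z\}$. Then the worst-case regret of $\mathcal A$ is at least

$$\frac T{32}\min\Big\{1,\Big(\frac{C_s}{4\Gamma R_*(z)}\Big)^{1/z}\Big\},$$

and it is at least $T/32$ once $C_s>4\Gamma\sqrt T$. So both the rate and the range in Corollary 5.2 are optimal up to logarithms.

### 5.2 Optimality on Doubling Spaces

The optimality of REST does not depend on the cube or on power laws. A space is *$\kappa$-doubling* if every ball can be covered by $\kappa$ balls of half its radius.

**Theorem 5.4.** *Let $\mathcal X$ be $\kappa$-doubling with diameter $1$. For every algorithm $\mathcal A$, there is a tolerance rule for which REST with $\delta=1/T$ satisfies*

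$$\mathfrak R_{\mathrm{REST}}(\mathcal F(\phi),C_w,C_s)\le O(\ln^3T)\cdot\mathfrak R_{\mathcal A}(\mathcal F(\kappa^7\phi),C_w,C_s)$$

*simultaneously for all nonincreasing $\phi$, all $C_w\in[0,T]$ and all $C_s\ge0$.*

The rule builds a test instance from the current chain. It then spends on protection about what $\mathcal A$ would lose on that instance. The proof is in Appendix A.4.

## 6 Conclusion

We have characterized the regret attainable in Lipschitz bandits when the zooming dimension and both corruption budgets are unknown. Up to logarithmic factors, this closes the gaps left in [9].

**Limitations.** The horizon is assumed known, and the algorithm must be able to construct nets of its active regions. We have not optimized the constants, the logarithms or the dependence on $\alpha$, and we report no experiments. Theorem 5.4 asserts that a rule exists and makes no claim of computational efficiency.

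## A Appendix

### A.1 Analysis of Theorem 4.1

Let $I$ be the stage containing round $T$. For the analysis, complete this stage with no further noise or corruption, which can only increase the regret. Since $M(2^I-1)<T$, we have

$$h_i\le T\ \ (i\le I),\qquad I+1\le2M,\qquad \sum_{i\le I}Mh_i\le2T+M\le3T.\tag{3}$$

Let $W_i$ be the sum of $\|w_t\|_\infty$ over stage $i$, so that $\sum_iW_i\le C_w$.

#### A.1.1 Useful Lemmas

Consider a batch in stage $i$ and a point $v$ of its net. Let $J_t$ indicate that round $t$ probes $v$. With sums over the batch, put $n_v=\sum_tJ_t$, $p=n/h_i$ and $\theta=r/128$.

**Definition A.1.** The process is *clean* if, for every batch and every $v$ in its net,

$$\frac n2\le n_v\le2n,\qquad\Big|\sum_tJ_t\eta_t(v)\Big|\le\frac{\theta n_v}2+\frac L\theta,\qquad\sum_tJ_t|w_t(v)|\le2pW_i+L.$$

**Lemma A.2.** *The process is clean with probability at least $1-\delta$.*

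*Proof.* Condition on the history at the start of a batch. Then $n_v$ is binomial with mean $n$. By Chernoff's bounds, the first condition fails with probability at most $e^{-n/8}+e^{-n/3}\le2e^{-L}$.

The variable $J_t$ is Bernoulli$(p)$ and independent of the past, $\eta_t$ and $w_t$. Hence, for either sign,

$$\mathbb E\big[e^{\pm\theta J_t\eta_t(v)-\theta^2J_t/2}\mid\text{past}\big]\le1.$$

The products of these factors form a supermartingale. By Markov's inequality, the second condition fails with probability at most $2e^{-L}$.

For $a=|w_t(v)|\in[0,1]$, we have

$$\mathbb E[e^{J_ta}\mid\text{past},\eta_t,w_t]\le1+p(e-1)a\le e^{2pa}.$$

The same argument, applied to $\exp\sum_t(J_t-2p)|w_t(v)|$, shows that the third condition fails with probability at most $e^{-L}$.

A batch has $k\le kn\le h_i$, so it fails with conditional probability at most $5h_ie^{-L}$. Stage $i$ has at most $M$ batches. By (3), the total failure probability is at most $15Te^{-L}=\delta$. ∎

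Call a level of stage $i$ *safe* if either $k=1$ or all of the following hold:

$$\text{(i) } kn\le h_i,\qquad\text{(ii) } b\ge C_s,\qquad\text{(iii) } rh_i\ge512W_i.$$

**Lemma A.3.** *In a clean process, if $(X_0,\dots,X_m)$ is faithful and level $m$ is safe, then $(X_0,\dots,X_{m+1})$ is faithful.*

*Proof.* If $k=1$, then $X_{m+1}=X_m$ contains $x_*$ and has diameter at most $r/4$, which suffices.

Otherwise the batch is played, by (i). For every $v\in V$, cleanness gives

$$|f(v)-\mu(v)|\le\frac\theta2+\frac{2L}{\theta n}+\frac{2L}n+\frac{4W_i}{h_i}+\frac{2C_s}n.$$

Since $n\ge2^{16}L/r^2$, the first two terms are each at most $r/256$, and the third is at most $r/128$. The fourth is at most $r/128$ by (iii). The fifth is at most $r/128$ by (ii) and $n\ge2^8b/r$. Thus $|f(v)-\mu(v)|\le r/32$.

Choose $v_*\in V$ within $r/8$ of $x_*$. Then $f(v_*)\ge\mu(x_*)-5r/32$, while $\max_Vf\le\mu(x_*)+r/32$. So $v_*$ is retained, and $x_*\in X_{m+1}$.

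Every retained $v$ satisfies

$$\mu(v)\ge f(v_*)-\frac{3r}{16}-\frac r{32}\ge\mu(x_*)-\frac{3r}8.$$

Every point of $\mathcal B(v,r/8)$ therefore has gap at most $r/2=r_{m+1}$. ∎

#### A.1.2 Proof of Theorem 4.1

Assume the process is clean. Let $m_i$ be the first unsafe level of stage $i$, or $m_i=M$ if there is none. Put $\rho_i=2^{-m_i}$. By Lemma A.3 and induction, the stage constructs a faithful chain $(X_0,\dots,X_{m_i})$.

For every faithful chain of size at least $2$, the definition of $n$ gives

$$\min\{rT,rkn\}\le2^{16}\Lambda.\tag{4}$$

We claim that

$$\rho_ih_i\le1+2^{16}\Lambda+\rho h_i+512W_i.\tag{5}$$

If $m_i=M$, then $\rho_ih_i\le1$. Otherwise level $m_i$ has $k\ge2$, and one of the three conditions fails.

- If (i) fails, then $h_i\le\min\{T,kn\}$, so (4) gives $\rho_ih_i\le2^{16}\Lambda$.
- If (ii) fails, then $\rho_i\le\rho$.
- If (iii) fails, then $\rho_ih_i<512W_i$.

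This proves (5). We now divide the rounds into three groups.

*Incumbent plays in stage $0$.* These cost at most $M$.

*Probes at levels $m<m_i$ of stage $i$.* Such a level has at most $2kn$ probes, each of gap at most $r$, and $kn\le h_i\le T$. By (4), it costs at most $2^{17}\Lambda$. There are at most $2M^2$ such levels in total.

*Probes at levels $m\ge m_i$ of stage $i$, and incumbent plays in stage $i+1$.* These arms all lie in the region $X_{m_i}$ of stage $i$, so their gaps are at most $\rho_i$. They occupy at most $Mh_i+Mh_{i+1}=3Mh_i$ rounds.

Summing, and using (3) and (5), we obtain

$$\mathrm{Regret}_T\le M+2^{18}M^2\Lambda+3M\sum_{i\le I}\rho_ih_i\le2^{20}M^2(1+\Lambda)+2^{11}MC_w+9T\rho.\qquad∎$$

### A.2 Analysis of Theorem 5.1

#### A.2.1 Proof of Theorem 5.1

Consider a faithful chain of size $k\ge2$. By (1), $k\le\alpha r^{-z}$. Taking $u=z$ in the definition of $b_R$ gives $kb_R\le\alpha R(z)$. Together with (2), this yields

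$$\Lambda\le(\alpha L)^{\frac1{z+2}}T^{\frac{z+1}{z+2}}+\alpha R(z).$$

Now suppose $b_R<C_s$. Then $R(u)\max\{r^u,1/k\}<C_s$ for some $u\ge0$.

- If $u\le z$, then $R(u)r^u<C_s\le\alpha C_s$.
- If $u>z$, then $R(z)r^z\le\alpha R(u)/k<\alpha C_s$.

In both cases $r\le\Psi_R(z,\alpha C_s)$. Hence $\rho\le\Psi_R(z,\alpha C_s)$, and Theorem 4.1 completes the proof. ∎

#### A.2.2 Proof of Corollary 5.2

The function

$$u\mapsto\ln\big(R_*(u)r^u\big)=\Big(1-\frac1{u+2}\Big)\ln T+u\ln r$$

is concave, so its minimum on $[0,z]$ is attained at an endpoint. At $u=0$ we have $R_*(0)=\sqrt T\ge\alpha C_s$. Therefore $R_*(u)r^u<\alpha C_s$ can hold for some $u\in[0,z]$ only if $z>0$ and $R_*(z)r^z<\alpha C_s$.

It follows that $\Psi_{R_*}(0,\alpha C_s)=0$, and that $\Psi_{R_*}(z,\alpha C_s)\le(\alpha C_s/R_*(z))^{1/z}$ for $z>0$. Apply Theorem 5.1. ∎

### A.3 Analysis of the Lower Bounds

#### A.3.1 Useful Lemmas

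The following construction works in any metric space. Let $0<\epsilon\le1/4$ and $K\ge1$. Take points $a_0,\dots,a_K$ at pairwise distances at least $4\epsilon$, and a $1$-Lipschitz function $g\ge0$ that vanishes at all of them. The associated *hard family* $\mathcal H$ consists of the $1$-Lipschitz functions

$$\mu_0=\max\big\{\min\{0,2\epsilon-g\},\ \epsilon-D(\cdot,a_0)\big\},$$

$$\mu_j=\max\big\{\mu_0,\ 2\epsilon-D(\cdot,a_j)\big\}\qquad(1\le j\le K).$$

Let $\Delta_j$ be the gap function of $\mu_j$. For $j\ge1$, put $U_j=\{x:D(x,a_j)<2\epsilon\}$. These sets are disjoint.

**Lemma A.4.**

*(a) Let $j\ge1$. On $U_j$, we have $0\le\mu_j-\mu_0\le2\epsilon$ and $\Delta_0=\epsilon$. Outside $U_j$, we have $\mu_j=\mu_0$ and $\Delta_j\ge\epsilon$.*

*(b) Let $j\ge0$. If $0<s<\epsilon$, then $\{\Delta_j\le s\}=\mathcal B(a_j,s)$. If $s\ge\epsilon$, then $\{\Delta_j\le s\}\subseteq\{g\le2s\}$.*

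*Proof.* We have $\max\mu_0=\epsilon$ and $\max\mu_j=2\epsilon$ for $j\ge1$. Also $g\le D(\cdot,a_j)$ for every $j$.

On $U_j$, both $g<2\epsilon$ and $D(\cdot,a_0)>2\epsilon$ hold, so $\mu_0=0$. Outside $U_j$, we have $2\epsilon-D(\cdot,a_j)\le\min\{0,2\epsilon-g\}$, so $\mu_j=\mu_0\le\epsilon$. This proves (a).

If $s<\epsilon$, only the cone centered at $a_j$ comes within $s$ of $\max\mu_j$. This gives the first part of (b). For the second, note that $\mu_j\le2\epsilon-g$ for every $j\ge0$, so $\Delta_j\ge g-\epsilon$. ∎

**Lemma A.5.** *Let $\mathcal A$ be any algorithm, and let $R_0$ be its expected regret on $\mu_0$ under Gaussian noise without corruption. For $C_w\le T$, the quantity $\mathfrak R=\mathfrak R_{\mathcal A}(\mathcal H,C_w,C_s)$ satisfies:*

*(a) $\mathfrak R\ge\min\{\epsilon T/4,\ K/(32\epsilon)\}$;*

*(b) $\mathfrak R\ge\epsilon T/4$ if $C_s>4R_0/K$;*

*(c) $\mathfrak R\ge\frac\epsilon2\max\{1,C_w\}$.*

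*Proof.* Write $P_j$ and $\mathbb E_j$ for the uncorrupted run on $\mu_j$. The adversary may do nothing, so $\mathfrak R$ bounds the expected regret of each such run. In particular $\mathfrak R\ge R_0$.

(a) Consider the first $\tau=\min\{T,\lfloor K/(4\epsilon^2)\rfloor\}$ rounds, and let $T_j$ count the pulls in $U_j$ during them. Some $j\ge1$ has $\mathbb E_0T_j\le\tau/K$. On these rounds, the chain rule gives

$$\mathrm{KL}(P_0\|P_j)\le2\epsilon^2\,\mathbb E_0T_j\le1/2.$$

By Pinsker's inequality, $\mathbb E_jT_j\le\mathbb E_0T_j+\tau/2$. The expected regrets on $\mu_0$ and $\mu_j$ therefore sum to at least

$$\epsilon\,\mathbb E_0T_j+\epsilon(\tau-\mathbb E_jT_j)\ge\epsilon\tau/2.$$

Thus $\mathfrak R\ge\epsilon\tau/4$. The claim follows from $\lfloor K/(4\epsilon^2)\rfloor\ge K/(8\epsilon^2)$.

(b) Now let $T_j$ count the pulls in $U_j$ over all $T$ rounds. Since $\epsilon\sum_{j\ge1}\mathbb E_0T_j\le R_0$, some $j$ has $\epsilon\,\mathbb E_0T_j\le R_0/K$. By Markov's inequality, the event $E=\{2\epsilon T_j\le C_s\}$ has $P_0(E)\ge1/2$.

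On the instance $\mu_j$, let the adversary play $c_t=\mu_0(x_t)-\mu_j(x_t)$ whenever its remaining budget allows, and $c_t=0$ otherwise. Couple this run with the uncorrupted run on $\mu_0$, using the same noise and the same internal randomness. A pull in $U_j$ costs the adversary at most $2\epsilon$, and other pulls cost nothing. So the two runs coincide on $E$, and

$$\mathfrak R\ge\mathbb E_0\big[\epsilon(T-T_j)\mathbf 1_E\big]\ge\epsilon T/2-R_0\ge\epsilon T/2-\mathfrak R.$$

(c) Part (a) gives $\mathfrak R\ge\epsilon/2$, so assume $C_w\ge1$. On $\mu_1$, let $w_t=\mu_0-\mu_1$ during the first $\lceil C_w\rceil\le T$ rounds. This costs at most $2\epsilon\lceil C_w\rceil\le C_w$. In these rounds, the actions have the same law as under $P_0$. Since $\Delta_0+\Delta_1\ge\epsilon$ everywhere, the expected regrets of the two runs sum to at least $\epsilon C_w$. ∎

#### A.3.2 Proof of Theorem 5.3

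Fix $u\in[0,z]$ and $r\in(0,1]$. Put $\epsilon=r/8$ and $q=\lceil r^{-u/d}\rceil\le2r^{-u/d}$, so that $4\epsilon q\le1$. Let $a_0,\dots,a_K$ be the points of the grid $\{0,4\epsilon,\dots,4\epsilon q\}^d$, and let $g$ be the distance to this grid. Then

$$K=(q+1)^d-1\ge q^d\ge r^{-u}.$$

We first check that this hard family lies in $\mathcal F(u,\alpha)$, using Lemma A.4(b). For $s<\epsilon$, we have $N_{\mu_j}(s)\le16^d$. For $\epsilon\le s\le1$, the set $\{g\le2s\}$ lies in a subcube of side at most $4\epsilon q+2s$. Since $\epsilon/s\le1$ and $u\le d$,

$$\epsilon q/s\le2(\epsilon/s)^{u/d}r^{-u/d}\le2s^{-u/d}.$$

Covering the subcube by cubes of side $s/8$ gives

$$N_{\mu_j}(s)\le(32\epsilon q/s+17)^d\le81^ds^{-u}.$$

Hence $\mathcal H\subseteq\mathcal F(u,\alpha)\subseteq\mathcal F(z,\alpha)$, and $R_0\le R_{\mathcal A}(u)$. The four lower bounds now follow.

- With $u=z$ and $r=T^{-1/(z+2)}$, Lemma A.5(a) gives $T^{\frac{z+1}{z+2}}/32$.
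- The bound $R_{\mathcal A}(z)$ holds because the adversary may do nothing.
- With $u=0$ and $r=1$, Lemma A.5(c) gives $C_w/16$.
- If $R_{\mathcal A}(u)r^u<C_s/4$, then $4R_0/K<C_s$, and Lemma A.5(b) gives $rT/32$. The supremum over such pairs $(u,r)$ is $T\,\Psi_{R_{\mathcal A}}(z,C_s/4)/32$. ∎

### A.4 Analysis of Theorem 5.4

#### A.4.1 Useful Lemma

To a chain $(X_0,\dots,X_m)$ of size $k\ge2$, associate the hard family with

$$\epsilon=r_m/32,\qquad\{a_0,\dots,a_K\}=V_m(X_m),\qquad g(x)=\max_{l\le m}\min\{r_l,D(x,X_l)\}.$$

Here $K=k-1$, and the points are listed in any fixed order. They are more than $4\epsilon$ apart. The function $g$ is $1$-Lipschitz and vanishes on $X_m$, so the construction of Appendix A.3.1 applies.

**Lemma A.6.** *If the chain is faithful to some $\mu\in\mathcal F(\phi)$, then its hard family lies in $\mathcal F(\kappa^7\phi)$.*

*Proof.* We bound $N_{\mu_j}(s)$ using Lemma A.4(b). If $s<\epsilon$, the set to be covered is a ball of radius $s$, so $\kappa^4$ balls suffice. If $s\ge1/2$, all of $\mathcal X$ is a ball of radius $2s$, so $\kappa^5$ balls suffice.

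Otherwise, let $l\le m$ be the largest index with $r_l>2s$. It exists because $r_0=1$. If $l<m$, then $r_l\le4s$. If $l=m$, then $r_l=32\epsilon\le32s$.

Any $x$ with $g(x)\le2s$ has $D(x,X_l)\le2s$. It is therefore within $2s+r_l/8\le8s$ of $V_l(X_l)$. A ball of radius $8s$ is covered by $\kappa^7$ balls of radius $s/16$. By (1) and the monotonicity of $\phi$,

$$N_{\mu_j}(s)\le\kappa^7|V_l(X_l)|\le\kappa^7\phi(r_l)\le\kappa^7\phi(s).\qquad∎$$

#### A.4.2 Proof of Theorem 5.4

For each chain of size $k\ge2$, let $R_0$ be the uncorrupted expected regret of $\mathcal A$ on the function $\mu_0$ of its hard family. Define

$$b=\frac{4R_0}{k-1}.$$

This rule does not depend on $\phi$ or on the budgets.

Fix $\phi$, $\mu\in\mathcal F(\phi)$, $C_w\le T$ and $C_s$. Write $\mathfrak R=\mathfrak R_{\mathcal A}(\mathcal F(\kappa^7\phi),C_w,C_s)$. For every chain of size $k\ge2$ that is faithful to $\mu$, Lemmas A.5 and A.6 give three facts.

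- Since $R_0\le\mathfrak R$, we have $kb\le8\mathfrak R$.
- Since $r=32\epsilon$ and $k\le2K$, Lemma A.5(a) gives $\min\{rT,kL/r\}\le128L\,\mathfrak R$.
- If $b<C_s$, Lemma A.5(b) gives $rT\le128\,\mathfrak R$.

Thus $\Lambda\le(128L+8)\mathfrak R$ and $T\rho\le128\,\mathfrak R$.

The chain consisting of $X_0=\mathcal X$ alone is faithful. Its size is at least $2$ because $\mathcal X$ has diameter $1$. Lemma A.5(c), with $\epsilon=1/32$, then gives $\max\{1,C_w\}\le64\,\mathfrak R$.

Substitute these bounds into Theorem 4.1 with $\delta=1/T$. The failure event adds at most $1$ to the expected regret. The expected regret of REST is therefore $O(M^2L)\,\mathfrak R=O(\ln^3T)\,\mathfrak R$. ∎
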